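\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\err}[1]{\|#1\|_{\Omega}}

\begin{document}

\title{Sharp error analysis for finite element operator networks\\
with exactly imposed parametric Dirichlet data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite element operator network (FEONet) is trained on a Galerkin residual
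and imposes Dirichlet conditions exactly. We ask what this exactness costs when
the Dirichlet data are part of the input, and show that it makes the method
lock: on a fine mesh, the minimizers of the loss can spend almost all of their
neurons on the boundary data. Let $\kappa$ be the condition number of the
finite element matrix and $n$ the width. For general second-order elliptic
equations we first prove a C\'ea lemma with the optimal constant
$\kappa^{3/4}$. If the data can be approximated at a rate $n^{-\gamma}$, a
smaller power suffices for most widths, and we determine it for every $\gamma$.
For Barron data this gives the bound $\sqrt{\kappa/n}$. We then consider smooth
nonlinear data, with one parameter in the boundary values and any number of
others in the forcing. For two-layer networks the total error has the exact
order
$\varepsilon_h+\kappa^{3/5}(\log\kappa)^{-2/5}n^{-2}$,
where $\varepsilon_h$ is the finite element error, until the second term
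reaches one. Thus mesh refinement eventually destroys the accuracy, even with
perfect optimization and unlimited samples. Finally, a rescaling of one layer
of residuals removes the effect, although it does not lower the order of the
condition number.
\end{abstract}

\section{Introduction}

Neural networks have become a common tool for solving partial differential
equations (PDEs). Physics-informed networks \cite{RPK} fit one solution at a
time. Operator networks \cite{Lu} learn the map from the data to the solution
from precomputed examples, and their physics-informed versions \cite{WWP}
replace the examples by a residual. Boundary conditions are a recurring
difficulty for residual methods. A boundary penalty has to be balanced against
the interior residual \cite{WTP}, and it leads to weaker error estimates than
an ansatz with exact boundary values \cite{MZ}. Exact imposition is therefore
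usually preferred \cite{BCPS}.

The finite element operator network (FEONet) of Lee, Ko and Hong \cite{LKH}
achieves this in a simple way. A network predicts the interior nodal values
$\alpha$ of a finite element function, the boundary nodal values are copied
from the data, and the loss is the mean Euclidean norm of the Galerkin residual
$A\alpha-F$. Hong, Ko and Lee \cite{HKL} analyzed the minimizers of this loss
when the input is the forcing and the boundary values vanish. With
$\kappa=\kappa(A)$ the condition number, they proved a C\'ea lemma with the
constant $\kappa^2$, or $\kappa$ in the self-adjoint case. In the latter case
they bounded the approximation error of a two-layer network of width $n$ by
$\kappa^{1+d}/\sqrt n$, where $d$ is the space dimension. They also named
boundary data as an admissible input, and regarded that extension as routine.

Related work has concentrated on the architecture and on the norm of the
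residual. A sparse FEONet is studied in \cite{KKS}. Variationally correct
losses, which are uniformly equivalent to the error, are developed in
\cite{BDO,QDC}. The effect of conditioning on the optimizer is the subject of
\cite{DBMB,WMZ}, and \cite{Online} observes that a residual minimizer retains
the errors to which its loss gives little weight. Nodal imposition of Dirichlet
data is also used for single problems in \cite{BLM}. To our knowledge, no lower
bound that grows with $\kappa$ has been proved for the minimizers of the FEONet
loss, and the effect of a boundary input on them has not been examined.

The aim of this paper is to find the cost of exact boundary values for the
problem
\begin{equation}\label{pde}
Lu:=-\operatorname{div}(\boldsymbol a\nabla u)+\boldsymbol b\cdot\nabla u+a_0u
=f(\omega)\ \text{ in }D,\qquad u=g(\omega)\ \text{ on }\partial D,
\end{equation}
in which both $f$ and $g$ depend on the input $\omega$. The loss contains no
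explicit penalty. However, on a mesh of size $h$, the contribution of $g$ to
$F$ exceeds that of $f$ by a factor $h^{-3/2}$. This does not matter to a
direct linear solver, but it matters to a network, whose neurons are shared
between the two contributions. The outcome resembles the locking of
over-penalized finite element methods \cite{Bab,BS}, with the difference that
here the loss distorts the choice of the neurons. Our results are the
following.

In Section~\ref{sec:general} we allow arbitrary parameter dependence and any
fixed depth. The approximation error is at most a constant times $\kappa^{3/4}$
times the best approximation error of the data, and no architecture admits a
smaller power (Theorem~\ref{thm:cea}). If the data can be approximated at the
rate $n^{-\gamma}$, then for most widths the error is bounded by a constant
times
\[
\kappa^{\frac34\cdot\frac{2\gamma+1}{2\gamma+2}}\,n^{-\gamma},
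\]
and for two-layer networks this power is optimal for every $\gamma>0$
(Theorems~\ref{thm:avg} and~\ref{thm:sharp}). In the setting of \cite{HKL}, at
the Barron rate $\gamma=\frac12$, the same argument lowers the factors
$\kappa^2$ and $\kappa$ to $\kappa^{2/3}$ for most widths.

In Section~\ref{sec:smooth} we prove the main result, which concerns fixed
smooth data. Suppose that $g$ depends nonlinearly on one parameter and $f$ on
any number of others, as in Assumption~\ref{ass}. Every minimizing two-layer
network then has an error bounded away from zero if
$n\le n_h\simeq\kappa^{3/10}(\log\kappa)^{-1/5}$. For $n\ge n_h$, its total
error is bounded above and below by constant multiples of
\[
\text{finite element error}\;+\;\frac{\kappa^{3/5}}{(\log\kappa)^{2/5}}\,
\frac1{n^2}
\]
(Theorem~\ref{thm:main}). The same architecture contains a network whose second
term is only $n^{-2}$. The lower bound rests on a rigidity estimate for the
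arrangement of lines defined by the neurons, and it needs no bound on the
weights.

Section~\ref{sec:frame} sets up the method. Section~\ref{sec:cure} shows how to
remove the locking, and the last section lists some open problems.

\section{Framework for finite element operator networks}\label{sec:frame}

Let $D\subset\R^d$, $d\le3$, be a bounded convex polytope. We assume that
$\boldsymbol a$ is symmetric, Lipschitz and uniformly elliptic, that
$\boldsymbol b$ is Lipschitz, and that $a_0\in L^\infty(D)$ satisfies
$a_0-\frac12\operatorname{div}\boldsymbol b\ge0$. The bilinear form $B$ of $L$
is then coercive on $H^1_0(D)$, and the Dirichlet problems for $L$ and its
adjoint $L^*$ are $H^2$-regular \cite[Theorem 3.2.1.2]{Gri}. The input
$\omega$ is a random point of a compact set $\Omega\subset\R^m$, and the data
form a continuous map
\[
(f,g):\Omega\to Z:=L^2(D)\times H^2(D).
\]
Only the trace of $g$ is used by the method. We write $|\cdot|$ for the
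Euclidean norm and $(\cdot,\cdot)$ for the inner product of $L^2(D)$. All
statements are for $h\le h_0$. Unless we say otherwise, $h_0$, the constants
$c,C$, and the constants in $\lesssim$ and $\simeq$ are independent of $h$ and
of the width.

\subsection{Finite element operator networks with boundary input}

We use continuous Lagrange elements of a fixed degree on quasi-uniform
simplicial meshes, with nodes $\xx_j$ and nodal basis functions $\phi_j$. The
interior nodes are numbered $1,\dots,N_h$. A map $\alpha:\Omega\to\R^{N_h}$
defines the prediction
\[
\widehat u=g_h+\sum_{i=1}^{N_h}\alpha_i\phi_i,\qquad
g_h=\sum_{\xx_j\in\partial D}g(\xx_j)\phi_j .
\]
Put $A_{ij}=B[\phi_j,\phi_i]$ and $F_i=(f,\phi_i)-B[g_h,\phi_i]$. The finite
element solution $u_h$ corresponds to $\alpha^*=A^{-1}F$, and the loss is
\begin{equation}\label{loss}
\LL(\alpha)=\E|r|,\qquad r=h^{-d/2}(F-A\alpha).
\end{equation}
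This is the population loss of \cite{HKL}, multiplied by a constant that does
not affect its minimizers.

\subsection{Estimates for the finite element matrix and the load}

The extreme singular values of $A$ have the orders $h^{d-2}$ and $h^d$, so that
$\kappa\simeq h^{-2}$ \cite{EG}. We set
\[
K=h^{-3/2}\simeq\kappa^{3/4},\qquad
X[g]_i=-h^{(3-d)/2}B[g_h,\phi_i],\qquad Y[f]_i=h^{-d/2}(f,\phi_i).
\]
With this notation,
\begin{equation}\label{res}
r=KX[g]+Y[f]-h^{-d/2}A\alpha .
\end{equation}
Let $D_h$ be the union of the closed elements that meet $\partial D$, and let
$\Gamma$ index the interior nodes in $D_h$. For a vector $v$, we obtain
$v_\Gamma$ by setting the entries outside $\Gamma$ to zero. Let $W$ be the
diagonal matrix with the entry $K^{-1}$ on $\Gamma$ and $1$ elsewhere.

\begin{lemma}\label{lem:fe}
\textup{(a)} The vector $X[g]$ is supported in $\Gamma$, and
\[
|X[g]|\lesssim\|g\|_{H^2},\qquad |Y[f]|\lesssim\|f\|_{L^2},\qquad
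|Y[f]_\Gamma|\lesssim h^{1/2}\|f\|_{L^\infty}.
\]
\textup{(b)} For $\beta\in\R^{N_h}$ we have
$\|\sum_i\beta_i\phi_i\|_{L^2}\lesssim h^{-d/2}|WA\beta|$. In particular,
$\|u_h-\widehat u\|_{L^2}\lesssim|Wr|$.

\noindent\textup{(c)} If $u^g$ solves \eqref{pde} with $f=0$, then
$\|u^g\|_{L^2}\lesssim|X[g]|+h^{1/2}\|g\|_{H^2}$.
\end{lemma}

\begin{proof}
(a) The function $g_h$ is supported in $D_h$, and $\phi_i$ vanishes there if
$i\notin\Gamma$. We have $\#\Gamma\lesssim h^{1-d}$,
$|B[g_h,\phi_i]|\lesssim h^{d-2}\|g\|_{L^\infty}$ and
$|(f,\phi_i)|\lesssim h^{d/2}\|f\|_{L^2(\operatorname{supp}\phi_i)}$. The
claims follow by summing squares and using $H^2(D)\subset C(\overline D)$.

(b) Let $e=\sum_i\beta_i\phi_i$. Let $z\in H^1_0(D)$ solve $L^*z=e$, and let
$z_h=\sum_i\zeta_i\phi_i$ be its Galerkin approximation. Then
$\|z\|_{H^2}\lesssim\|e\|_{L^2}$ and $\|z-z_h\|_{H^1}\lesssim h\|e\|_{L^2}$.
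Since $D_h$ lies within distance $h$ of $\partial D$, the trace inequality
gives $\|\nabla z\|_{L^2(D_h)}\lesssim h^{1/2}\|z\|_{H^2}$. On each element of
$D_h$ the polynomial $z_h$ has a zero, and hence
\[
\|z_h\|_{L^2(D_h)}\lesssim h\|\nabla z_h\|_{L^2(D_h)}
\lesssim h^{3/2}\|e\|_{L^2}.
\]
It follows that
$h^{d/2}|W^{-1}\zeta|\lesssim\|z_h\|_{L^2}+K\|z_h\|_{L^2(D_h)}
\lesssim\|e\|_{L^2}$. We conclude from
$\|e\|_{L^2}^2=B[e,z_h]=W^{-1}\zeta\cdot WA\beta$.

(c) The finite element solution $u_h^g$ satisfies
$\|u_h^g-g_h\|_{L^2}\lesssim|X[g]|$ by (b). Moreover,
$\|g_h\|_{L^2}\lesssim h^{1/2}\|g\|_{H^2}$, and the classical error estimate
gives $\|u^g-u^g_h\|_{H^1}\lesssim h\|g\|_{H^2}$.
\end{proof}

\subsection{Feed forward neural networks}

Fix a depth. We denote by $\NN_n(V)$ the ReLU networks of that depth with $n$
neurons in every hidden layer and an affine output layer with values in a
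normed space $V$. The weights are unrestricted, $\NN_0(V)$ consists of the
constants, and $\NN_n=\NN_n(\R^{N_h})$. Applying a linear map to the output
does not change the width. Placing two networks side by side shows that
$\NN_n(V)+\NN_k(V)\subset\NN_{n+k}(V)$. For $v:\Omega\to V$ we write
\[
E_n(v)=\inf_{w\in\NN_n(V)}\E\|v-w\|_V .
\]
In particular, $E_n(f,g)$ is the best approximation error of the data in $Z$.
It does not depend on the mesh.

A two-layer network has one hidden layer. On an interval it has at most $n$
kinks, and every continuous piecewise affine function with $n$ pieces is such
a network.

\subsection{Analytic framework}

As in \cite{HKL}, we study global minimizers and measure errors by
$\err v=\E\|v\|_{L^2(D)}$. The infimum $\LL_n^*=\inf_{\NN_n}\LL$ need not be
attained. We therefore call $\widehat\alpha_n\in\NN_n$ a \emph{minimizer} if
\begin{equation}\label{min}
\LL(\widehat\alpha_n)\le(1+\kappa^{-1})\LL_n^*,
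\end{equation}
and we denote its prediction by $u_{h,n}$. Our upper and lower bounds hold for
every such network, including every exact minimizer. We write
$\varepsilon_h=\err{u-u_h}$ for the finite element error and call
$\err{u_h-u_{h,n}}$ the approximation error. The empirical loss is discussed in
Remark~\ref{rem:M}.

\section{Convergence analysis for general data}\label{sec:general}

\subsection{Approximation error and C\'ea's lemma}

The lower bounds of this section use data with two scalar amplitudes. Fix a
nonzero $f_0\in C_c^\infty(D)$ and a nonzero constant $g_0$. For small $h$, the
vectors $X_0=X[g_0]$ and $Y_0=Y[f_0]$ have disjoint supports. The finite
element solution for the data $(f_0,0)$ has a nonzero limit, so
Lemma~\ref{lem:fe} gives $|X_0|\simeq|Y_0|\simeq1$. We rescale $g_0$ and $f_0$
to make $X_0$ and $Y_0$ unit vectors, and consider
\begin{equation}\label{two}
g(\omega)=x(\omega)g_0,\qquad f(\omega)=y(\omega)f_0 .
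\end{equation}
The residual of a network in $\NN_n$ then has the orthogonal decomposition
\[
r=K(x-\widehat x)X_0+(y-\widehat y)Y_0+r^\perp,\qquad
(\widehat x,\widehat y)\in\NN_n(\R^2),
\]
and every pair in $\NN_n(\R^2)$ occurs with $r^\perp=0$. Hence $\LL_n^*$ is the
infimum of
\begin{equation}\label{twoloss}
\E\big(K^2|x-\widehat x|^2+|y-\widehat y|^2\big)^{1/2},
\end{equation}
and the pair of a minimizer attains it up to the factor $1+\kappa^{-1}$.
Jensen's inequality gives
$(\LL_n^*)^2+(\E|r^\perp|)^2\le\LL(\widehat\alpha_n)^2$, so that
$\E|r^\perp|\lesssim h\LL_n^*$. Also $\E|x-\widehat x|\le2\LL_n^*/K$. Applying
Lemma~\ref{lem:fe}(b) to these two parts of $r$, we obtain
\begin{equation}\label{twolower}
\err{u_h-u_{h,n}}\ge c\,\E|y-\widehat y|-Ch\LL_n^* .
\end{equation}

\begin{theorem}[C\'ea's lemma]\label{thm:cea}
For all data and all widths,
\[
\err{u_h-u_{h,n}}\lesssim\kappa^{3/4}E_n(f,g).
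\]
Conversely, fix any depth and any $n\ge1$. For all small $h$ there are data on
$\Omega=[0,1]$ with $E_n(f,g)\lesssim1$ and
$\err{u_h-u_{h,n}}\gtrsim\kappa^{3/4}$. In this converse, the constants and
$h_0$ may depend on the architecture.
\end{theorem}

\begin{proof}
If $(f_n,g_n)\in\NN_n(Z)$, then $h^{d/2}A^{-1}(KX[g_n]+Y[f_n])\in\NN_n$. By
Lemma~\ref{lem:fe}(a), $\LL_n^*\lesssim KE_n(f,g)$. Since $|Wr|\le|r|$, the
upper bound follows from Lemma~\ref{lem:fe}(b).

For the converse, let $\omega$ be uniform on $[0,1]$. There exist
$x,y_1\in\NN_n(\R)$ and $\delta>0$ with
\[
\E|x-w_1|+\E|y_1-w_2|\ge2\delta\qquad\text{for all }(w_1,w_2)\in\NN_n(\R^2).
\]
Otherwise the $L^1$ closure of $\NN_n(\R)$ would be closed under addition. As
it contains every multiple of a ReLU function, it would equal $L^1(0,1)$. This
is impossible, because functions with a bounded number of affine pieces cannot
approach $\omega^2$.

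Use \eqref{two} with $y=\lambda y_1$ and $\lambda=\delta K/(2\E|y_1|)$. The
pair $(x,0)$ shows that $\LL_n^*\le\delta K/2$. A minimizer therefore has
$\E|x-\widehat x|\le\delta$, which forces
$\E|y-\widehat y|\ge\lambda\delta$. By \eqref{twolower} its error is
$\gtrsim K$. The pair $(0,y)$ shows that $E_n(f,g)\lesssim1$.
\end{proof}

\subsection{An improved estimate for most widths}

In the last example the loss can be reduced to zero by doubling the width. The
next lemma shows that a large error is possible only if a few more neurons
would reduce the loss substantially, or would still approximate the target
poorly. Estimating a residual by the gain from additional terms is familiar
from greedy approximation \cite{DT}, and a related device is used for optimal
quantizers measured in a second norm \cite{GLP}.

\begin{lemma}\label{lem:gain}
Let $T$ be a square matrix with singular values in $[1,\Lambda]$, let
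$v\in C(\Omega;\R^{N_h})$, and put $\lambda_n=\inf_{w\in\NN_n}\E|T(w-v)|$. If
$w\in\NN_n$ and $\lambda=\E|T(w-v)|$, then for every $k\ge0$,
\begin{equation}\label{gain}
(\E|w-v|)^2\le2\lambda\,\big(\lambda-\lambda_{n+k}+E_k(v)\big).
\end{equation}
Suppose further that $E_k(v)\le(k+1)^{-\gamma}$ for all $k\ge0$, where
$\gamma>0$, and that $w_n\in\NN_n$ satisfy
$\E|T(w_n-v)|\le(1+\Lambda^{-1})\lambda_n$. Then for every $n_0\ge1$,
\begin{equation}\label{avg}
\frac1{n_0}\sum_{n=n_0}^{2n_0-1}(\E|w_n-v|)^2
\le12\,\Lambda^{2\theta}n_0^{-2\gamma},\qquad
\theta:=\frac{2\gamma+1}{2\gamma+2}.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $T$ by $(T^\top T)^{1/2}$, we may assume that $T$ is symmetric with
eigenvalues at least one. Put $e=w-v$. For $w'\in\NN_k$, the network
$w''=(\mathrm{Id}-T^{-1})w+T^{-1}w'$ lies in $\NN_{n+k}$, and
\[
T(w''-v)=Te-e+(w'-v).
\]
Since $Te\cdot e\ge|e|^2$, we have $|Te-e|^2\le|Te|^2-|e|^2$. Hence
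$|Te-e|\le|Te|-|e|^2/(2|Te|)$, where the quotient is zero if $e=0$. Taking
expectations and the infimum over $w'$ gives
\[
\lambda_{n+k}\le\lambda-\tfrac12\E\frac{|e|^2}{|Te|}+E_k(v).
\]
The Cauchy--Schwarz inequality $(\E|e|)^2\le\lambda\,\E(|e|^2/|Te|)$ now proves
\eqref{gain}.

For \eqref{avg}, take $k=\lfloor n_0\Lambda^{-1/(\gamma+1)}\rfloor$ and put
$S=\Lambda^{\gamma/(\gamma+1)}n_0^{-\gamma}$, so that $E_k(v)\le S$. For
$n\ge n_0$ we have $\lambda_n\le\Lambda n_0^{-\gamma}$. With $w=w_n$ this gives
$\lambda\le2\Lambda n_0^{-\gamma}$ and $\lambda-\lambda_n\le S$. The sequence
$\lambda_n$ is nonincreasing and nonnegative, so by telescoping,
\[
\frac1{n_0}\sum_{n=n_0}^{2n_0-1}(\lambda_n-\lambda_{n+k})
\le\frac{k}{n_0}\lambda_{n_0}\le S .
\]
Averaging \eqref{gain} yields the bound $4\Lambda n_0^{-\gamma}\cdot3S$.
\end{proof}

\begin{theorem}\label{thm:avg}
If $E_k(f,g)\lesssim(k+1)^{-\gamma}$ for all $k\ge0$, then for every $n_0\ge1$,
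\[
\bigg(\frac1{n_0}\sum_{n=n_0}^{2n_0-1}\err{u_h-u_{h,n}}^2\bigg)^{1/2}
\lesssim\kappa^{3\theta/4}\,n_0^{-\gamma}.
\]
In particular, $\err{u_h-u_{h,n}}\lesssim\kappa^{3\theta/4}n^{-\gamma}$ for at
least nine tenths of the widths in $[n_0,2n_0)$.
\end{theorem}

\begin{proof}
Take $T=W^{-1}$, $\Lambda=K$, $v=X[g]+WY[f]$ and
$w_n=h^{-d/2}WA\widehat\alpha_n$. Then $T(v-w_n)$ is the residual of
$\widehat\alpha_n$, $\lambda_n=\LL_n^*$, and $\kappa\ge K$ for small $h$.
Lemma~\ref{lem:fe} gives $E_k(v)\lesssim E_k(f,g)$ and
$\err{u_h-u_{h,n}}\lesssim\E|v-w_n|$. Apply \eqref{avg} after dividing $v$ and
$w_n$ by a constant. The last assertion is Markov's inequality.
\end{proof}

\begin{remark}\label{rem:barron}
Suppose that the data have a Barron representation
$(f,g)(\omega)=\int z\max\{0,b\cdot\omega+b_0\}\dd\rho(z,b,b_0)$ with
$\int\|z\|_Z(|b|+|b_0|)\dd\rho<\infty$. Maurey's sampling argument \cite{Bar},
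applied in the Hilbert space $L^2(\Omega;Z)$, gives the hypothesis with
$\gamma=\frac12$. The bound of Theorem~\ref{thm:avg} is then
$\sqrt{\kappa/n}$, in each space dimension and without self-adjointness.

We may also apply \eqref{avg} with $T=A/\sigma_{\min}(A)$ and $v=\alpha^*$. If
$E_k(\alpha^*)\le Q(k+1)^{-1/2}$, we get
$\E|\alpha^*-\widehat\alpha_n|\lesssim\kappa^{2/3}Q/\sqrt n$ for most widths.
Under this hypothesis, Theorems~3.2 and~4.1 of \cite{HKL} give the factors
$\kappa^2$ and $\kappa$ for all widths.
\end{remark}

\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:sharp}
Consider two-layer networks. Let $\gamma>0$, $h\le h_0(\gamma)$ and
$K^\theta n_0^{-\gamma}\le1$. There are a finite probability space
$\Omega\subset\R$ and data with $E_k(f,g)\lesssim(k+1)^{-\gamma}$ for all
$k\ge0$ such that
\[
\err{u_h-u_{h,n}}\gtrsim\kappa^{3\theta/4}\,n_0^{-\gamma}
\qquad\text{for every }n\in[n_0,2n_0).
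\]
\end{theorem}

\begin{proof}
Set
\[
\eta=K^{-1/(2\gamma+2)},\qquad R=Kn_0^{-\gamma},\qquad
\epsilon=\tfrac18\eta R=\tfrac18K^\theta n_0^{-\gamma},\qquad
J=\lceil\eta^2n_0\rceil .
\]
The hypothesis gives $\epsilon\le1$ and
$\eta^2n_0\ge K^{1/(2\gamma(\gamma+1))}$, which tends to infinity as $h\to0$.
We also have $\eta\ge h^{3/4}$ and $\eta\epsilon\simeq J^{-\gamma}$.

\emph{The data.} We use \eqref{two} on a set of consecutive integers. On
$0,\dots,4n_0$ put $x(j)=n_0^{-\gamma}\sin(\pi j/2)$ and $y=0$. Each of the
$2n_0$ triples $\{2i,2i+1,2i+2\}$ contributes the mass $1/n_0$ to each of its
points. To the right we place $J$ blocks. A block consists of two end points
with $\lceil n_0/J\rceil$ quadruples of consecutive points between them. An end
point has mass $\eta/J$ and values $x=y=0$. A point of a quadruple has mass
$1/(8n_0)$. On each quadruple, $y=\epsilon$ and $x$ takes the values
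$n_0^{-\gamma}(1,-1,-1,1)$. The quadruples have total mass between $\frac12$
and $1$. The whole mass lies between $6$ and $9$, so we may ignore its
normalization.

The zero network approximates $(x,y)$ with error $O(1)$. Two neurons represent
a step from $0$ on the triples to $\epsilon$ on the blocks, which leaves the
error $O(n_0^{-\gamma}+\eta\epsilon)=O(J^{-\gamma})$. With $4J$ neurons we
represent $y$ exactly and leave $O(n_0^{-\gamma})$. With $O(n_0)$ neurons we
represent both $x$ and $y$. Thus $E_k(f,g)\lesssim(k+1)^{-\gamma}$ for all $k$.

\emph{The minimizers.} Define the gain of a pair $(\widehat x,\widehat y)$ as
the amount by which its loss \eqref{twoloss} falls below that of $(0,0)$. With
$n$ neurons we can match $x$ on the first $n-1$ triples and vanish to their
right. This gains $(n-1)R/n_0$. Since $\LL_n^*\lesssim R$, the pair of a
minimizer gains at least $(n-1)R/n_0-Ch^2R$.

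We now bound this gain from above. Let $n_1$ and $n_2$ be the numbers of kinks
of the pair to the left and to the right of $4n_0$. If $\widehat x$ is affine
on a triple, then $\sum|x-\widehat x|\ge n_0^{-\gamma}$ over that triple, and
the triple gains nothing. At most $n_1$ triples remain, and each gains at most
$R/n_0$.

At a point of a quadruple, the gain per unit mass is at most
$\epsilon^2/(2R)+R-K|x-\widehat x|$. The vector $(1,-1,-1,1)$ is orthogonal to
affine functions. Hence $R-K|x-\widehat x|$ has a nonpositive sum over any
quadruple on which $\widehat x$ is affine. At most $n_2$ quadruples remain, and
on each this term contributes at most $R/(2n_0)$. At an end point the gain per
unit mass is at most $-|\widehat y|$.

Comparing the two bounds and using $n_1+n_2\le n$, we find for small $h$ that
\[
\frac{n_2R}{2n_0}+\frac\eta J\sum_{\text{end points}}|\widehat y|
\le\frac R{n_0}+Ch^2R+\frac{\eta^2R}{128}\le\frac{\eta^2R}{64}.
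\]
So $n_2\le J/32$, and $|\widehat y|>\epsilon/2$ at no more than $J/4$ end
points. On at least half of the blocks, $\widehat y$ is therefore affine and
bounded by $\epsilon/2$ at both ends, and hence throughout. This gives
$\E|y-\widehat y|\gtrsim\epsilon$. Since $h\LL_n^*\lesssim hR\lesssim
h^{1/4}\epsilon$, the theorem follows from \eqref{twolower}.
\end{proof}

\section{Exact error estimates for smooth data}\label{sec:smooth}

The preceding examples change with the mesh. We now show that locking occurs
for fixed smooth data, and we determine its exact size. In this section the
networks have two layers, and the constants and $h_0$ may depend on the data.

\begin{assumption}\label{ass}
The input $\omega=(s,t)$ is uniform on $[0,1]\times[0,1]^{m-1}$, where
$m\ge2$. The boundary datum $g=g(s)$ belongs to $C^3([0,1];H^2(D))$, and
$g''(s)$ has nonzero trace for every $s$. The forcing $f=f(t)$ is the
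restriction of a map in $C^\infty(\R^{m-1};L^\infty(D))$, and it is not affine
on $[0,1]^{m-1}$.
\end{assumption}

For example, on the unit square we may take
$g=\sin((1+s)\,\boldsymbol e_1\cdot\xx)$ together with the trigonometric
forcing terms of \cite{HKL}, which have random amplitudes and frequencies. We
define
\begin{equation}\label{scales}
n_h=\big(h^3|\log h|\big)^{-1/5},\qquad k=\Big\lceil\frac n{n_h}\Big\rceil,
\qquad\tau=\frac{n_h^2}K=\frac{h^{3/10}}{|\log h|^{2/5}},
\end{equation}
and note that $\tau^2|\log h|=1/n_h$. We shall see that a minimizer resolves
the forcing as if only $k$ of its $n$ neurons were available for that purpose.

\subsection{Approximation of the data}

We start with a standard type of approximation bound; compare \cite{SX}.

\begin{lemma}\label{lem:f}
For each $k\ge1$ there is $f_k\in\NN_k(L^\infty(D))$, depending only on $t$,
with $\sup_t\|f-f_k\|_{L^\infty}\lesssim k^{-2}$.
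\end{lemma}

\begin{proof}
Multiplying by a cutoff and expanding in a Fourier series, we write
$f(t)=\sum_j\varphi_j\cos(b_j\cdot t+c_j)$ on the cube. By smoothness, the
numbers $M_j=\|\varphi_j\|_{L^\infty}(1+|b_j|)^2$ satisfy
$S=\sum_jM_j^{1/3}<\infty$. Put $k_j=\lfloor kM_j^{1/3}/S\rfloor$. Replace the
$j$th cosine by its piecewise linear interpolant with $k_j$ equal pieces, or by
zero if $k_j=0$. This uses at most $k$ neurons, and the error is
$\lesssim\sum_jM_j(k_j+1)^{-2}\le S^3k^{-2}$.
\end{proof}

Together with linear interpolation of $g$, the lemma gives
$E_n(f,g)\lesssim n^{-2}$. For the boundary data we need more precise
information. The next lemma is a stable form of the classical fact that
$\xi^2-\frac14$ is the monic quadratic of least norm in $L^1(-1,1)$.

\begin{lemma}\label{lem:cheb}
Let $e$ be a unit vector, let $\ell$ be a vector-valued affine function, and
put $\lambda=\max|\ell(\pm\frac12)|$. Then
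\[
\int_{-1}^1\big|(\xi^2-\tfrac14)e+\ell(\xi)\big|\dd\xi
\ge\frac12+\frac{\lambda^2}{16(1+\lambda)} .
\]
\end{lemma}

\begin{proof}
Let $v=(\xi^2-\frac14)e+\ell$ and $\chi=\operatorname{sign}(\xi^2-\frac14)$.
Since $\chi$ is orthogonal to affine functions and
$\int|\xi^2-\frac14|=\frac12$, we have
$\int|v|-\frac12=\int(|v|-\chi\,v\cdot e)$, with a nonnegative integrand. By
symmetry assume that $|\ell(\frac12)|=\lambda$. The Lipschitz constant of $v$
is at most $2+2\lambda$, so $|v-\ell(\frac12)|\le\lambda/4$ within distance
$\lambda/(8+8\lambda)$ of $\frac12$. On one half of this neighborhood
$\chi\,\ell(\frac12)\cdot e\le0$, and there the integrand is at least
$\lambda/2$.
\end{proof}

Write $X(s)=X[g(s)]$. Lemma~\ref{lem:fe}(a) bounds $X$ in $C^3$. The function
$s\mapsto\|u^{g''(s)}\|_{L^2}$ is continuous and positive, so
Lemma~\ref{lem:fe}(c) gives $|X''|\simeq1$. As in the theory of optimal knots
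\cite{McC}, we introduce
\[
\dd\mu=\frac{|X''(s)|^{1/3}\dd s}{\int_0^1|X''|^{1/3}},\qquad
c_*=\frac1{32}\Big(\int_0^1|X''|^{1/3}\Big)^3\simeq1 .
\]
The density $\mu'$ is Lipschitz and $\mu'\simeq1$, uniformly in $h$. On an
interval $I=[s_0-\varrho,s_0+\varrho]$ we use the coordinate
$\xi=(s-s_0)/\varrho$. By Taylor's formula, the difference between $X$ and any
affine function has the form
\begin{equation}\label{taylor}
\tfrac12\varrho^2|X''(s_0)|\,\big[(\xi^2-\tfrac14)e+\ell(\xi)+O(\varrho)\big],
\qquad e=\frac{X''(s_0)}{|X''(s_0)|},
\end{equation}
where $\ell$ is affine and the remainder does not depend on $\ell$. Moreover,
\begin{equation}\label{mass}
\tfrac14\varrho^3|X''(s_0)|=c_*\,\mu(I)^3\,(1+O(\varrho)).
\end{equation}

\subsection{Structure of the minimizers}

Consider a network in $\NN_n$, and put
\[
\nu=n+1,\qquad R=c_*K\nu^{-2},\qquad p=|r_\Gamma|,\qquad q=|r-r_\Gamma|,
\]
so that $|r|^2=p^2+q^2$. Fix $t$. Each neuron whose argument depends on $s$
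has a zero argument at one value of $s$. These values cut $[0,1]$ into at most
$\nu$ intervals, and we add empty intervals to obtain exactly $\nu$. By
\eqref{res}, on each interval $I$ the vector $r_\Gamma/K$ equals $X$ minus an
affine function of $s$, while $r-r_\Gamma$ is affine in $s$. Define
\[
w_I=\nu\mu(I),\qquad P_I=\frac\nu R\int_Ip\dd s,\qquad
\Delta_I=P_I-3w_I+2+\frac{C_1}\nu .
\]
The defect $\Delta_I$ measures how far the network is from an optimal
approximation of $X$ on $I$.

\begin{lemma}\label{lem:defect}
If the constant $C_1$ is large enough, then $\Delta_I\ge(w_I-1)^2$ for every
network and every interval. If $n\ge2$, every minimizer satisfies
\begin{equation}\label{budget}
\E\sum_I\Delta_I\lesssim k,\qquad \E(|r|-p)\lesssim\frac{Rk}n .
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cheb}, \eqref{taylor} and \eqref{mass} give
$P_I\ge w_I^3(1-C|I|)$. Applying this to a subinterval whose length is a small
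fixed fraction of $|I|$, we also get $P_I\ge cw_I^3$. The second bound proves
the first claim when $w_I$ exceeds a suitable constant. For the other
intervals $|I|\lesssim1/\nu$, so $P_I\ge w_I^3-C/\nu$, and we use the identity
$w^3-3w+2=(w-1)^2(w+2)$.

Since $\sum_Iw_I=\nu$, we have
\[
0\le\E\sum_I\Delta_I=\nu\Big(\frac{\E p}R-1\Big)+C_1 .
\]
Thus \eqref{budget} follows if a minimizer has $\E|r|\le R(1+Ck/n)$. As
$\kappa^{-1}\le1/n_h\le k/n$, it suffices to find one network with such a loss.

For small $h$ we have $k\le n/2$. Divide $[0,1]$ into $j=n-k$ intervals of
equal $\mu$-measure, and let $\widehat X$ be the piecewise linear interpolant
of $X-\frac3{32}(j\mu')^{-2}X''$. On each of these intervals
$(j\mu')^{-1}=2\varrho(1+O(1/n))$, and therefore
\[
X-\widehat X=\tfrac12\varrho^2X''(s_0)(\xi^2-\tfrac14)+O(n^{-3}).
\]
The network $h^{d/2}A^{-1}(K\widehat X+Y[f_k])$ belongs to $\NN_n$. Note that
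$k^{-2}\le(n_h/n)^2\lesssim\tau R$. By Lemmas~\ref{lem:fe}(a)
and~\ref{lem:f}, its residual satisfies
\[
|r|\le\big(a_I^2(\xi^2-\tfrac14)^2+(C\tau R)^2\big)^{1/2}
+CR\big(n^{-1}+h^{1/2}\tau\big),\qquad
a_I=\tfrac12K\varrho^2|X''(s_0)|\simeq R .
\]
By \eqref{mass}, the mean of $a_I|\xi^2-\frac14|$ is
$c_*Kj^{-2}(1+O(1/n))=R(1+O(k/n))$. The square root exceeds
$a_I|\xi^2-\frac14|$ by at most $CR\min\{\tau,\tau^2/|\xi^2-\frac14|\}$, whose
mean is $\lesssim R\tau^2|\log h|=R/n_h$. Finally,
$h^{1/2}\tau\le1/n_h\le k/n$. The loss is therefore at most $R(1+Ck/n)$.
\end{proof}

\subsection{The lower bound}

A minimizer need not have the separated form used in the last proof. Its
neurons may depend on $s$ and $t$ together, so that each serves both data. We
show that the first bound in \eqref{budget} leaves no room to profit from this.

\begin{proposition}\label{prop:lower}
For every $n\ge1$ we have $\err{u-u_{h,n}}\gtrsim k^{-2}$.
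\end{proposition}

\begin{proof}
\emph{Step 1: reduction to a square.} Choose $\psi\in C_c^\infty(D)$ such that
$y(t)=(f(t),\psi)$ is not affine. Then $L^*\psi\in L^2(D)$ and
$(u,L^*\psi)=y$. For small $h$, the function $g_h$ vanishes on the support of
$\psi$. Hence $\widehat y=(u_{h,n},L^*\psi)$ is a scalar network with the same
neurons as the minimizer, and $\err{u-u_{h,n}}\gtrsim\E|y-\widehat y|$.

There is a box in $[0,1]^{m-1}$, possibly rotated, on which the second
derivative of $y$ along one edge is bounded away from zero. We fill the box
with segments parallel to that edge. For fixed $s$, the function $\widehat y$
has at most $n+1$ affine pieces on each segment, so
$\E|y-\widehat y|\gtrsim n^{-2}$. We may therefore assume that $k\le c_1n$, for
a small constant $c_1$ chosen below.

By \eqref{budget} and Markov's inequality, the mean of $\sum_I\Delta_I$ is
$O(k)$ on at least half of the segments. Fix such a segment and parametrize it
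by $t\in[0,1]$. On the square with coordinates $(s,t)$ we then have
\begin{equation}\label{square}
|y''(t)|\gtrsim1,\qquad\int_0^1\sum_I\Delta_I\dd t\lesssim k .
\end{equation}
It suffices to prove $\iint|y-\widehat y|\gtrsim k^{-2}$ on this square.

The neurons define at most $n$ lines, which cut the square into convex cells on
which $\widehat y$ is affine. We regard $t$ as the vertical coordinate. For all
but finitely many $t$, the nonempty intervals $I$ are the horizontal sections
of the cells. Call an interval \emph{wide} if $w_I\ge\frac12$. Every other
interval has $\Delta_I\ge\frac14$, and an empty one has $\Delta_I\ge1$. For a
cell $S$, let $H_S$ be the measure of the set of heights at which its section
is wide.

\emph{Step 2: only $O(nk)$ cells have $H_S>0$.} Call a line \emph{steep} if it
has the form $s=s_1+\beta t$ with $|\beta|\le2$. A line that is not steep
produces a cut point in $(0,1)$ for at most half of the heights. At a given
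height, the number of empty intervals is at least the number of lines that
produce no cut point. By \eqref{square}, only $O(k)$ lines are not steep. Each
line carries edges of at most $2n$ cells, so $O(nk)$ cells have an edge on one
of these lines. At most $\nu$ cells have an edge on the top side of the square.

Let $S$ be any other cell with $H_S>0$. It has a unique highest vertex, and the
two edges meeting there lie on steep lines, possibly the vertical sides of the
square. The section at distance $\zeta$ below that vertex has length at most
$4\zeta$, so it is not wide if $\zeta<c/n$. Since $S$ has a wide section, it
extends at least $c/n$ below the vertex. It thus contributes at least $c/(4n)$
to the integral in \eqref{square}. There are therefore $O(nk)$ cells of this
kind as well.

\emph{Step 3: the error on a cell.} Let $z_0$ and $z_1$ be a lowest and a
highest point of a closed cell $S$, and put $v=(z_1-z_0)/4$. For
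$z\in\frac12(S+z_0)$, the points $z$, $z+v$ and $z+2v$ lie in $S$ by convexity.
The second difference of $\widehat y$ at these points vanishes, while that of
$y$ is $\gtrsim H_S^2$ in modulus. We integrate over $z$ and use
$|S|\gtrsim H_S/n$ to obtain
\[
\iint_S|y-\widehat y|\gtrsim|S|H_S^2\gtrsim\frac{H_S^3}n .
\]
At each height, at most $4\sum_I\Delta_I$ of the $\nu$ intervals are not wide.
Hence $\sum_SH_S\ge\nu-Ck\ge n/2$ if $c_1$ is small. By Step~2 and H\"older's
inequality,
\[
\iint|y-\widehat y|\gtrsim\frac1n\sum_SH_S^3
\gtrsim\frac1n\cdot\frac{n^3}{(nk)^2}=\frac1{k^2}. \qedhere
\]
\end{proof}

\subsection{The upper bound and the main theorem}

Applying the Cauchy--Schwarz inequality to \eqref{budget} would give the
matching upper bound up to a factor $|\log h|^{1/2}$. To remove this factor we
use that $p$ almost vanishes at two points of a typical interval. The loss is
especially sensitive to $q$ near those points, and an affine function that is
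small at both is small on the whole interval.

\begin{proposition}\label{prop:upper}
If $n\ge n_h$, then $\err{u_h-u_{h,n}}\lesssim(n_h/n)^2$.
\end{proposition}

\begin{proof}
Put $\delta=1/n_h$ and $\eta=\delta^{1/2}$, so that $1/n\le\delta$ and
$k/n\le2\delta$. Call an interval \emph{good} if $\Delta_I\le\eta$, and let
$G\subset\Omega$ be the union of the good intervals over all $t$.

On a good interval we have $\frac12\le w_I\le2$, $\varrho\lesssim1/n\le\eta$
and $P_I\le3w_I-2+\eta\le w_I^3+\eta$. Write $r_\Gamma/K$ in the form
\eqref{taylor}. By \eqref{mass},
$\int_{-1}^1|(\xi^2-\frac14)e+\ell|\dd\xi\le\frac12+C\eta$.
Lemma~\ref{lem:cheb} gives $|\ell|\lesssim\eta^{1/2}$ on $[-1,1]$, and so
\[
p\lesssim R\big(|\xi^2-\tfrac14|+\eta^{1/2}\big)\quad\text{on }I .
\]
Let $Rz_I$ be the larger of the values of $q$ at $\xi=\pm\frac12$. Since $q$ is
the norm of an affine function, $q\le2Rz_I$ on $I$. For the same reason,
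$q\ge Rz_I/2$ when $\xi$ is within $\frac14$ of the point where that value is
taken. From $|r|-p\ge q^2/(2p+q)$ we obtain
\[
\frac1{|I|}\int_I(|r|-p)\dd s\gtrsim R\,\Phi(z_I),\qquad
\Phi(z):=\int_0^{1/4}\frac{z^2\dd\zeta}{z+\eta^{1/2}+\zeta}.
\]
The quotient $\Phi(z)/z$ is increasing, so
$z\le\tau+\tau\Phi(z)/\Phi(\tau)$ for all $z\ge0$. Both $\tau$ and $\eta$ are
bounded by positive powers of $h$, and hence
$\Phi(\tau)\gtrsim\tau^2|\log h|=\delta$. By \eqref{budget},
\[
\E[q\mathbf 1_G]\lesssim R\tau+\frac\tau\delta\,\E(|r|-p)\lesssim R\tau .
\]

On any other interval, $P_I\le1+3\Delta_I^{1/2}+\Delta_I\le5\Delta_I/\eta$.
Thus \eqref{budget} gives $\E[p\mathbf 1_{G^c}]\lesssim Rk/(n\eta)\lesssim
R\eta$. Since $q^2=(|r|-p)(|r|+p)$, the Cauchy--Schwarz inequality yields
\[
\big(\E[q\mathbf 1_{G^c}]\big)^2
\le\E(|r|-p)\,\big(\E(|r|-p)+2\E[p\mathbf 1_{G^c}]\big)
\lesssim R^2\delta^{3/2}\lesssim R^2\tau^2 .
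\]
Finally, $\E p\lesssim R$, and Lemma~\ref{lem:fe}(b) gives
\[
\err{u_h-u_{h,n}}\lesssim\E(p/K+q)\lesssim R(K^{-1}+\tau)\lesssim(n_h/n)^2.
\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $u_{h,n}$ be the prediction of any
minimizing two-layer network. If $1\le n\le n_h$, then
$\err{u-u_{h,n}}\gtrsim1$. If $n\ge n_h$, then
\begin{equation}\label{law}
\err{u-u_{h,n}}\simeq\varepsilon_h
+\frac{\kappa^{3/5}}{(\log\kappa)^{2/5}}\,\frac1{n^2}.
\end{equation}
\end{theorem}

\begin{proof}
If $n\le n_h$, then $k=1$ and Proposition~\ref{prop:lower} applies. Let
$n\ge n_h$. The last term of \eqref{law} is comparable to
$(n_h/n)^2\simeq k^{-2}$. The upper bound follows from
Proposition~\ref{prop:upper}. For the lower bound,
Proposition~\ref{prop:lower} gives $k^{-2}\lesssim\err{u-u_{h,n}}$, and then
\[
\varepsilon_h\le\err{u-u_{h,n}}+Ck^{-2}\lesssim\err{u-u_{h,n}}. \qedhere
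\]
\end{proof}

\begin{remark}
For a fixed large width, the error first decreases under mesh refinement and
then grows to order one. If $\varepsilon_h\simeq h^2$, the best mesh size is
$h\simeq n^{-5/8}(\log n)^{-1/8}$. The best error is then
$n^{-5/4}(\log n)^{-1/4}$, although the architecture can achieve $n^{-2}$. A
curve of this shape was observed in \cite{HKL}. Those experiments have $g=0$,
however, so Theorem~\ref{thm:main} does not explain them.
\end{remark}

\begin{remark}\label{rem:M}
The proof only needs \eqref{min} with $1/n_h$ in place of $\kappa^{-1}$. The
theorem also describes training on many samples. Fix $h$ and $n$, and restrict
the weights to any compact set that contains a network satisfying \eqref{min}
strictly. By the uniform law of large numbers, the minimizers of the empirical
loss almost surely satisfy \eqref{min} for all sufficiently large sample sizes.
Additional samples therefore do not remove the locking.
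\end{remark}

\section{Removing the locking}\label{sec:cure}

Following \cite{HKL}, one may try a preconditioned loss $\E|Qr|$. Suppose that
$Q$ and $Q^{-1}$ are bounded uniformly in $h$, and that $Q_{ij}=0$ unless
$|\xx_i-\xx_j|\lesssim h$. The Jacobi preconditioner is an example after
normalization. Replace $X$ and $Y$ by $QX$ and $QY$, and let $\Gamma$ consist
of the interior nodes within distance $Ch$ of $\partial D$. Then
Lemma~\ref{lem:fe}(a) and the relation $|X''|\simeq1$ remain true. These are
the only properties of $X$ and $Y$ used in Lemma~\ref{lem:defect} and
Proposition~\ref{prop:lower}. The lower bound $k^{-2}$ therefore persists for
such preconditioners.

The proofs suggest a different change: multiply the residuals in the boundary
layer $\Gamma$ by $h^{3/2}$, and leave the others as they are.

\begin{proposition}
Consider any data and any depth. Suppose that $\alpha\in\NN_n$ minimizes
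$\E|Wr|$ up to a factor of two. Then its prediction satisfies
$\err{u-\widehat u}\le\varepsilon_h+CE_n(f,g)$. In particular, under
Assumption~\ref{ass}, a two-layer network has the error
$O(\varepsilon_h+n^{-2})$. Nevertheless, $\kappa(WA)\gtrsim\kappa(A)$.
\end{proposition}

\begin{proof}
We have $Wr=X[g]+WY[f]-h^{-d/2}WA\alpha$. By Lemma~\ref{lem:fe}(a), the infimum
of $\E|Wr|$ is $\lesssim E_n(f,g)$, and Lemma~\ref{lem:fe}(b) gives the error
bound. Since $\|W\|\le1$, we have $\sigma_{\min}(WA)\le\sigma_{\min}(A)$. For
$i\notin\Gamma$ we have $\sigma_{\max}(WA)\ge A_{ii}\gtrsim h^{d-2}$.
\end{proof}

This change keeps the boundary nodal values exact, and it needs neither a
linear solve nor an extension of the boundary data. It also shows that the
condition number does not by itself determine the approximation error. The
powers of $\kappa$ above measure the imbalance between the two parts of the
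load.

\section{Conclusion}

We have shown that exact nodal boundary values give a boundary input the hidden
weight $h^{-3/2}$ in the FEONet loss, and we have determined the effect of this
weight on the minimizers. The optimal C\'ea constant is $\kappa^{3/4}$. For
data with a prescribed approximation rate, the optimal factor for most widths
is $\kappa^{3\theta/4}$. For the smooth data of Assumption~\ref{ass} and
two-layer networks, the factor is exactly $\kappa^{3/5}(\log\kappa)^{-2/5}$. A
diagonal rescaling reduces each of these factors to a constant.

Several questions remain open. Theorem~\ref{thm:sharp} proves that
$\sqrt{\kappa/n}$ is optimal among data approximable at the rate $n^{-1/2}$,
but we do not know whether it is optimal on a ball of the Barron space, which
is a smaller class. Our exact law allows many parameters in the forcing but
only one in the boundary data. To treat more, one would need a rigidity theorem
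for optimal ridge approximation in several variables. Finally, our results
concern global minimizers, and it would be useful to know how gradient-based
training divides the neurons between the two inputs.

\end{document}
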